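# RankLift: Learning Arbitrary Plackett–Luce Mixtures in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We present RankLift, an algorithm that learns any mixture of $k$ Plackett–Luce models on $n$ items from complete rankings. It reaches Kullback–Leibler error $\epsilon$ with $\exp(O(\log^4(nk/\epsilon)))$ samples and operations. The guarantee needs no separation between components, no lower bound on mixing weights, no bound on the ratios of item weights, and no identifiability. If a fraction $\eta\le 1/2$ of the population is arbitrary, the error grows by at most $4\eta$.

The algorithm adds one item at a time. It uses the distribution learned so far to locate each component coarsely, in a representation of rankings by independent draws. Near such a location, the square root of the component's latent law is almost a low-degree polynomial, so a convex likelihood fit restores full accuracy. The output can be evaluated and sampled, but need not itself be a Plackett–Luce mixture. Statistical-query algorithms need $n^{\Omega(\log k)}$ resources for this problem, so a polynomial bound is unlikely.

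## 1 Introduction

The Plackett–Luce (PL) model (Luce, 1959; Plackett, 1975) gives each item a positive weight. It builds a ranking by repeatedly choosing a remaining item with probability proportional to its weight. A population with several kinds of preference is described by a mixture of such models, as in rank aggregation and preference alignment (Zhao et al., 2016; Li et al., 2026). One PL model can be fitted by convex optimization, but the likelihood of a mixture is not concave.

Published learning guarantees restrict the mixture. Oh and Shah (2014) impose non-degeneracy conditions for tensor decomposition. Zhao et al. (2016) give a moment method for two components. The spectral guarantee of Nguyen and Zhang (2023) depends on separation. Some restriction is necessary for recovering parameters, because PL mixtures are not identifiable when $n\le 2k-1$ (Zhao et al., 2016). That obstruction does not apply to learning the distribution. We therefore ask:

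> *Can every mixture of $k$ PL models be learned without an exponential dependence on $k$?*

The question contains a classical one. Mixtures of $k$ product distributions on the Boolean cube are limits of mixtures of $k$ PL models (Section 5). For that special case, the algorithms of Feldman et al. (2008) and Chen and Moitra (2019) have running times with exponents $O(k^3)$ and $O(k^2)$. Rankings add two difficulties. The positions of items are dependent within a component, and the weights may span arbitrarily many scales, ordered differently in each component.

We answer the question affirmatively. Our overall strategy, alternating between coarse centers and local polynomial approximation, follows the one that Gatmiry et al. (2024) used for Gaussian mixtures. Appendix A compares the methods.

**We make three contributions.**

**First, we turn coarse knowledge of the components into a convex learning problem.** We represent a ranking as the order of first appearances in a sequence of independent draws. If the laws of these draws are known up to total squared Hellinger error $\Delta$, then degree $O(\Delta+\log(1/\delta))$ gives accuracy $\delta$, however long the sequence is (Section 3).

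**Second, we obtain this knowledge from a weak predictor and logarithmically many rankings.** The predictor need only be within logarithmic KL divergence of the component. The model learned on one item fewer supplies such a predictor, and errors do not accumulate between stages (Section 4).

**Third, we record why polynomial time should not be expected.** The parity and junta obstructions for product mixtures carry over to rankings (Section 5).

## 2 Preliminaries

**Notation.** A ranking $\sigma=(\sigma_1,\dots,\sigma_n)$ lists $[n]$ from best to worst. The set remaining before step $t$ is $S_t=\{\sigma_t,\dots,\sigma_n\}$. For a nonnegative vector $\theta$, let $\theta(C)=\sum_{j\in C}\theta_j$, and let $\theta|C$ be the distribution on $C$ proportional to $\theta$. Logarithms are natural unless marked. Running times count real arithmetic operations, including square roots and logarithms. All proofs are in Appendix B.

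**Plackett–Luce models.** For $\theta\in(0,\infty)^n$,
$$
P_\theta(\sigma)=\prod_{t=1}^n\frac{\theta_{\sigma_t}}{\theta(S_t)}.
$$
Equivalently, $P_\theta$ is the law of the order of first appearances in an infinite i.i.d. sequence from $\theta|[n]$. Discarding the draws outside a subset shows that the induced ranking of that subset is PL with the same weights. A *$k$-mixture* is $P=\sum_{r=1}^k w_rP_{\theta^r}$, where $w$ is a probability vector.

**Distances.** Besides total variation (TV) and KL divergence, we use
$$
h^2(p,q)=\tfrac12\|\sqrt p-\sqrt q\|_2^2=1-\langle\sqrt p,\sqrt q\rangle .
$$
The function $h$ is a metric, $h^2$ is jointly convex, and $2h^2\le \mathrm{KL}$. We also use the contraction theorem of Cohen et al. (1993), specialized to $h^2$. If every two rows of a stochastic matrix $K$ are within total variation $1-\gamma$, then
$$
h^2(pK,qK)\le(1-\gamma)\,h^2(p,q)\qquad\text{for all distributions }p,q. \tag{1}
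$$

**Explicit distributions.** A ranking distribution is *explicit* if it comes with a procedure that returns the probability of any prefix $(\sigma_1,\dots,\sigma_t)$. Polynomially many calls then suffice to evaluate it, sample from it, or find the conditional law of the next item.

**Designs.** For a word $x\in[n]^T$, let $\Phi(x)$ rank the items by first appearance in $x$, followed by the absent items in increasing order.

**Definition 1.** A *design* of length $T$ is a sequence $y=(y_1,\dots,y_T)$ of distributions on $[n]$. Let $\Phi_y$ be the law of $\Phi(x)$ when the letters $x_s\sim y_s$ are independent. The design is *$(\Delta,\delta)$-close* to a ranking distribution $P$ if some design $p$ of the same length satisfies
$$
\sum_{s=1}^T h^2(p_s,y_s)\le\Delta,\qquad \mathrm{TV}(P,\Phi_p)\le\delta .
$$

We will take $\Delta$ polylogarithmic, so $\Phi_y$ itself may be almost singular to $P$.

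## 3 Learning Near Known Designs

### 3.1 From a Coarse Design to a Low-Degree Square

Fix a design $y$. For each $s$, complete $e_{s,0}=\sqrt{y_s}$ to an orthonormal basis $e_{s,0},\dots,e_{s,n-1}$ of $\mathbb R^n$. The functions
$$
e_\alpha(x)=\prod_{s=1}^T e_{s,\alpha_s}(x_s),\qquad \alpha\in\{0,\dots,n-1\}^T,
$$
form an orthonormal basis on $[n]^T$. The *degree* $|\alpha|$ is the number of nonzero entries of $\alpha$. Given an integer budget $d$, define
$$
G(\sigma)_{\alpha\beta}=\sum_{x:\,\Phi(x)=\sigma}e_\alpha(x)e_\beta(x),\qquad |\alpha|,|\beta|\le d. \tag{2}
$$
These matrices have order at most $(1+Tn)^d$. They are positive semidefinite and sum to the identity. Thus $\sigma\mapsto v^\top G(\sigma)v$ is a distribution for every unit vector $v$.

**Proposition 1.** *Let $0<\delta\le1/2$ and $d\ge3\Delta+3\log(1/\delta)$.*

1. *(Approximation.) If $y$ is $(\Delta,\delta)$-close to $P$, then some unit vector $v$ satisfies $\mathrm{TV}(P,\,v^\top G(\cdot)v)\le2\delta$.*
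2. *(Evaluation.) The sum of $G(\sigma)_{\alpha\beta}$ over all $\sigma$ with a given prefix can be computed in $O(Tn^2)$ operations.*

Expanding the square root has two benefits. The approximation is nonnegative, and its error depends only on Hellinger distance, so likelihood ratios may be unbounded.

### 3.2 Fitting Many Designs at Once

Given several designs of length at most $T$, let $G(\sigma)$ now denote the block-diagonal matrix with one block (2) per design. Write $D$ for its order, and set
$$
\mathcal H=\Big\{\sigma\mapsto(1-\delta)\operatorname{tr}\big(WG(\sigma)\big)+\frac{\delta}{n!}\ :\ W\succeq0,\ \operatorname{tr}W=1\Big\}. \tag{3}
$$
This is a convex class of explicit distributions with full support. By Proposition 1, if one of the designs is $(\Delta,\delta)$-close to $P$, then $\mathcal H$ has a member within total variation $3\delta$ of $P$.

**Proposition 2.** *Let $0<\delta\le1/2$ and $\Gamma=1+\log(n!/\delta)$. Given samples from any ranking distribution $R$, one can find $\widehat P\in\mathcal H$ with $\mathrm{poly}(D,T,n,1/\delta)$ samples and operations such that the following holds with probability at least $1-\delta$. For every $H\in\mathcal H$, every $u\in(0,1]$, and every distribution $A$ with $R\ge uA$ pointwise,*
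$$
\mathrm{KL}(A\,\|\,\widehat P)\le\Gamma\cdot\mathrm{TV}(A,H)+\min\Big\{\log\frac1\delta+\frac{3\delta}{u},\ \frac{\delta+2(1-u)}{u}\Big\}. \tag{4}
$$

The second term of the minimum gives final accuracy, when $A$ is most of the population. The first shows that the fit retains any component of mass at least $\delta$ that $\mathcal H$ can approximate, however badly the rest of $R$ is modeled. This is what prevents errors from accumulating.

## 4 Plackett–Luce Mixtures and Their Designs

### 4.1 Extracting a Design from a Weak Predictor

Suppose we have an explicit $Q$ with full support and $\mathrm{KL}(P_\theta\|Q)\le\Lambda$. The distribution $Q$ may contain many unrelated components. Even so, along a ranking drawn from $P_\theta$, its next-item predictions have expected total KL error at most $\Lambda$. Each prediction estimates the relative weights of all remaining items.

The procedure **Extract** combines these predictions into a design. Its input is $Q$ and $2L$ rankings.

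1. **Find the weight levels.** Let $f(i,j)$ be the fraction of the first $L$ rankings in which $i$ precedes $j$, with $f(i,i)=1/2$. Start from $U_1=[n]$. While $U_b\ne\varnothing$, choose a pivot $a_b\in U_b$ with $f(a_b,j)\ge9/20$ for all $j\in U_b$, and set
$$
U_{b+1}=\{j\in U_b:\ f(a_b,j)\ge3/4\}.
$$
Abort if there is no such pivot.

2. **Collect predictions.** For each level $b$, form a list $\mathcal C_b$ from the other $L$ rankings. Every step $t$ with $a_b\in S_t$ and $\sigma_t\in U_b$ contributes the record
$$
(C,q)=\big(S_t\cap U_b,\ q_t|(S_t\cap U_b)\big),
$$
where $q_t$ is the law of the next item under $Q$ given $\sigma_1,\dots,\sigma_{t-1}$.

3. **Align them.** Define a Markov chain on $U_b$ as follows. Choose a uniform record $(C,q)\in\mathcal C_b$. If the current item lies in $C$, replace it by a draw from $q$; otherwise keep it. Compute a stationary distribution $\widehat\pi_b$.

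4. **Return the design** consisting of $|\mathcal C_1|$ copies of $\widehat\pi_1$, then $|\mathcal C_2|$ copies of $\widehat\pi_2$, and so on.

Since $a_b\notin U_{b+1}$, there are at most $n$ levels, and the design has length at most $Ln^2$. The procedure uses $\mathrm{poly}(n,L)$ operations and calls to $Q$.

**Proposition 3.** *Let $0<\delta\le1/2$, $L\ge1000\log(n/\delta)$, and $\mathrm{KL}(P_\theta\|Q)\le\Lambda$. If the $2L$ rankings are independent draws from $P_\theta$, then with probability at least $1/2$, Extract returns a design that is $(\Delta,\delta)$-close to $P_\theta$, where*
$$
\Delta=2^{20}L\big(1+\Lambda\lceil\log_2(3n^2)\rceil\big). \tag{5}
$$

The bound does not depend on the range of the weights. There may be $n$ levels, but each prediction error is charged to only $O(\log n)$ of them.

### 4.2 Adding One Item at a Time

Set
$$
N=\frac{nk}{\epsilon},\qquad \delta=\frac1{100N^3},\qquad L=\Big\lceil1000\log\frac n\delta\Big\rceil,\qquad \Lambda=4+\log\frac n\delta .
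$$
Take $\Delta$ from (5), and set
$$
d=\lceil3\Delta+3\log(1/\delta)\rceil,\qquad J=\lceil2\delta^{-2L}\log(1/\delta)\rceil .
$$

**RankLift** starts from the unique ranking distribution $\widehat P_1$ on one item. For $m=2,\dots,n$, it performs three steps, using fresh samples restricted to $[m]$.

1. Let $Q_m$ draw a ranking from $\widehat P_{m-1}$ and insert item $m$ in a uniform position.
2. Run Extract with $Q_m$ on $J$ independent batches of $2L$ samples. Keep all returned designs, together with an arbitrary design of length one.
3. Form the class (3) on $m$ items, and obtain $\widehat P_m$ from Proposition 2.

The output is $\widehat P_n$. Most batches mix several components, but the designs they produce only enlarge the class.

**Theorem 1.** *Let $n\ge2$, $k\ge1$, $\epsilon\in(0,1)$ and $\eta\in[0,1/2]$. Let $P$ be any $k$-mixture and $P'$ any ranking distribution. Given independent samples from $(1-\eta)P+\eta P'$, RankLift returns an explicit distribution $\widehat P$ such that, with probability at least $1-\epsilon$,*
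$$
\mathrm{KL}(P\,\|\,\widehat P)\le\epsilon+4\eta .
$$
*The sample size, the running time, and the cost of one prefix probability of $\widehat P$ are all*
$$
\exp\!\big(O(\log^4(nk/\epsilon))\big).
$$
*The algorithm does not need to know $\eta$.*

For $\eta=0$, Pinsker's inequality gives total variation at most $\sqrt{\epsilon/2}$. The same bound then holds for the law of the favorite item in every subset, simultaneously.

## 5 Obstacles to Polynomial Time

Encode $x\in\{0,1\}^m$ as a ranking $\iota(x)$ of $2m$ items. It lists the pairs $\{1,2\},\{3,4\},\dots$ in order, with $2j-1$ before $2j$ exactly when $x_j=1$. A *statistical query* of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function to within $\tau$.

**Proposition 4.**

1. *(Embedding.) The image under $\iota$ of any mixture of $k$ product distributions on $\{0,1\}^m$ is a limit of $k$-mixtures on $2m$ items.*
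2. *(Statistical queries.) Let $1\le s\le m$. Suppose an algorithm learns every $2^{s-1}$-mixture on $2m$ items to total variation $1/6$, with probability at least $2/3$, from $q$ queries of tolerance $\tau$. Then*
$$
1+4q/\tau^2\ \ge\ \tfrac23\tbinom ms .
$$
3. *(Juntas.) A learner for $k$-mixtures with explicit output and $\mathrm{poly}(n,k,1/\epsilon)$ running and evaluation time would learn Boolean functions of $O(\log m)$ unknown variables, under the uniform distribution on $\{0,1\}^m$, in polynomial time.*

For $s\le\sqrt m$, part 2 reads $q/\tau^2\ge n^{\Omega(\log k)}$. RankLift inspects individual samples, so this is evidence about the problem and not a lower bound within the algorithm's own model.

## 6 Conclusion

Arbitrary PL mixtures can be learned from complete rankings in time quasi-polynomial in the number of items, the number of components, and the inverse accuracy. The result is theoretical, and its constants are large. Three questions remain. One is to close the gap between our bound and $n^{O(\log(k/\epsilon))}$. Another is to achieve polynomial sample size within quasi-polynomial time. The last is to return a PL mixture within the same time.

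## Appendix A Relation to Other Mixture Learners

**Ranking and choice mixtures.** Zhang et al. (2022) study generic identifiability of ranking mixtures. Liu and Moitra (2018) learn mixtures of a fixed number of Mallows models in polynomial time. Chierichetti et al. (2018) and Tang (2020) treat two logit components when each observation is a single choice. Complete rankings carry more information than single choices, and Theorem 1 does not apply to that weaker observation model.

**Product mixtures.** Chen and Moitra (2019) obtain exponent $O(\log k)$ on the dimension for mixtures of subcubes, and exponent $O(k^2)$ for general binary product mixtures. Their statistical-query lower bound with exponent $\Omega(\sqrt k)$ concerns accuracy at least exponentially small in $\sqrt k$, and is consistent with Theorem 1. Parts 2 and 3 of Proposition 4 are known arguments (Blum et al., 1994; Feldman et al., 2008), transported by $\iota$.

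**Gaussian mixtures.** Diakonikolas and Kane (2020) learn spherical mixtures in quasi-polynomial time by covering the means and fitting a convex combination. Gatmiry et al. (2024) and Chen et al. (2024) approximate scores by piecewise polynomials. Gatmiry et al. also use the score learned at one noise level to find centers for the next. Our stages add items instead of removing noise, and our centers are designs instead of Euclidean points.

**Borrowed ingredients.** Nonnegative models that are linear in a positive semidefinite matrix appear in Marteau-Ferey et al. (2020). Combining local comparisons through a stationary distribution follows Negahban et al. (2012) and Maystre and Grossglauser (2015). Chierichetti et al. (2026) group items into weight levels to learn one logit model with unbounded weights. The main new step is Proposition 3, which produces a single product approximation across all levels with only polylogarithmic total error.

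## Appendix B Proofs

### Proof of Proposition 1

**Part 1: approximation.** Let $p$ be the design in Definition 1, and put $\psi(x)=\prod_s\sqrt{p_s(x_s)}$. Then
$$
\langle\psi,e_\alpha\rangle^2=\prod_s\langle\sqrt{p_s},e_{s,\alpha_s}\rangle^2 .
$$
These numbers form a product distribution on the indices $\alpha$. Under it,
$$
\Pr(\alpha_s\ne0)=1-\langle\sqrt{p_s},\sqrt{y_s}\rangle^2\le2h^2(p_s,y_s).
$$
Markov's inequality applied to $2^{|\alpha|}$ gives
$$
\Pr(|\alpha|>d)\le2^{-d}\prod_s\big(1+2h^2(p_s,y_s)\big)\le2^{-d}e^{2\Delta}\le\delta^2,
$$
where the last step uses $3\log2>2$.

Let $\varphi$ be the normalized projection of $\psi$ onto degrees at most $d$, and let $v$ be its coefficient vector. Then $\langle\varphi,\psi\rangle^2\ge1-\delta^2$. By Cauchy–Schwarz,
$$
\mathrm{TV}(\varphi^2,\psi^2)\le\tfrac12\|\varphi-\psi\|_2\|\varphi+\psi\|_2=\sqrt{1-\langle\varphi,\psi\rangle^2}\le\delta .
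$$
The images of $\varphi^2$ and $\psi^2$ under $\Phi$ are $v^\top G(\cdot)v$ and $\Phi_p$. Taking images does not increase total variation, and $\mathrm{TV}(P,\Phi_p)\le\delta$.

**Part 2: evaluation.** Fix a prefix $(i_1,\dots,i_t)$. Consider a deterministic automaton with states $0,\dots,t$, starting at $0$.

- In state $c<t$, it stays on a letter in $\{i_1,\dots,i_c\}$, advances on $i_{c+1}$, and rejects on any other letter.
- State $t$ is absorbing and accepting.
- A final state $c<t$ is accepting if $i_{c+1},\dots,i_t$ are the $t-c$ smallest items outside $\{i_1,\dots,i_c\}$, in increasing order.

The automaton accepts $x$ exactly when $\Phi(x)$ has the given prefix. Give letter $j$ at time $s$ the weight $e_{s,\alpha_s}(j)e_{s,\beta_s}(j)$. The required sum is the total weight of accepted words. A forward recursion over times, states and letters computes it in $O(Tn^2)$ operations. ∎

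### Proof of Proposition 2

**The fit.** Write $H_W$ for the member of (3) with parameter $W$. It takes values in $[\delta/n!,1]$. Since $0\preceq G(\sigma)\preceq I$, the concave function $W\mapsto\log H_W(\sigma)$ is $(n!/\delta)$-Lipschitz in trace norm on the parameter set.

That set has a trace-norm net of radius $\xi=\delta^3/(10\,n!)$ and size at most $(3/\xi)^{D^2}$. Hoeffding's inequality and a union bound show that $\mathrm{poly}(D,n,1/\delta)$ samples estimate $\mathbb E_R\log H_W$ to within $\delta^2/20$ on the net, with probability at least $1-\delta$. The error is then at most $\delta^2/4$ for every $W$.

Maximize the empirical mean to within $\delta^2/2$ by the ellipsoid method. Its cost depends only polynomially on the logarithm of the Lipschitz constant. The result $\widehat P$ satisfies
$$
\mathbb E_R\log(H/\widehat P)\le\delta^2\qquad\text{for all }H\in\mathcal H. \tag{6}
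$$

**Passing to a component.** Fix $H$, $u$ and $A$. Apply (6) to $(1-\delta)\widehat P+\delta H\in\mathcal H$. With
$$
X=\log\big(1-\delta+\delta H/\widehat P\big),
$$
this says $\mathbb E_RX\le\delta^2$. We have $X\ge\log(1-\delta)\ge-2\delta$, and $R-uA$ is a nonnegative measure of mass $1-u$. Hence
$$
u\,\mathbb E_AX\le\delta^2+2\delta(1-u).
$$
Dropping $1-\delta$ gives $X\ge\log\delta+\log(H/\widehat P)$. Concavity of the logarithm gives $X\ge\delta\log(H/\widehat P)$. These two inequalities bound $\mathbb E_A\log(H/\widehat P)$ by the two terms of the minimum in (4).

**From total variation to KL.** For $x\ge1$ we have $x\log x\le(1+\log x)(x-1)$. Since $A/H\le n!/\delta$,
$$
\mathrm{KL}(A\|H)\le\sum_{A>H}A\log\frac AH\le\Gamma\sum_{A>H}(A-H)=\Gamma\cdot\mathrm{TV}(A,H).
$$
Finally, $\mathrm{KL}(A\|\widehat P)=\mathrm{KL}(A\|H)+\mathbb E_A\log(H/\widehat P)$. ∎

### Proof of Proposition 3

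**Step 1: the levels.** By Hoeffding's inequality, outside an event of probability $n^2e^{-L/200}$, every $f(i,j)$ is within $1/20$ of $\theta_i/(\theta_i+\theta_j)$. Fix the first $L$ rankings so that this holds.

A heaviest item of $U_b$ qualifies as a pivot, so Extract does not abort. Put $\omega_b=\theta_{a_b}$. The true probability that $a_b$ precedes another item $j$ is at least $2/5$ on $U_b$, at least $7/10$ on $U_{b+1}$, and at most $4/5$ on $U_b\setminus U_{b+1}$. Therefore
$$
\theta_j\le\tfrac32\omega_b\quad(j\in U_b),\qquad
\omega_{b+1}\le\tfrac12\omega_b,\qquad
\theta_j\ge\tfrac14\omega_b\quad(j\in U_b\setminus U_{b+1}). \tag{7}
$$
Write $\pi_b=\theta|U_b$ and $z_b=\theta(U_b)/\omega_b\ge1$.

**Step 2: the records cover every pair.** We show that, outside an event of probability $ne^{-2L/3}+n^3e^{-L/8}$, every $b$ and all $j,j'\in U_b$ (possibly equal) satisfy
$$
|\mathcal C_b|\le4Lz_b,\qquad \#\{(C,q)\in\mathcal C_b:\ j,j'\in C\}\ge Lz_b/64. \tag{8}
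$$

The number of records that one ranking contributes to $\mathcal C_b$ is the position of $a_b$ in the induced ranking of $U_b$. Until it is chosen, $a_b$ has probability at least $1/z_b$ at each step of that ranking. So $|\mathcal C_b|$ is stochastically dominated by a sum of $L$ independent geometric variables of mean $z_b$.

This sum exceeds $4Lz_b$ only if $\lfloor4Lz_b\rfloor$ trials of success probability $1/z_b$ have fewer than $L$ successes. The expected number of successes is at least $3L$. Chernoff's bound gives probability at most $e^{-2L/3}$.

For the second claim, let $Y$ be the first position occupied by $F=\{a_b,j,j'\}$ in the induced ranking of $U_b$. That ranking contributes exactly $Y$ records containing $j$ and $j'$. By (7), $\theta(F)\le4\omega_b$. Before any step $t<z_b/16$, the weight removed is at most $\frac32t\omega_b\le\theta(U_b)/2$. Such a step therefore chooses from $F$ with probability at most $8/z_b$, and
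$$
\Pr(Y<z_b/16)\le1/2 .
$$
By Hoeffding's inequality, at least $L/4$ of the rankings have $Y\ge z_b/16$, except with probability $e^{-L/8}$. A union bound proves (8).

**Step 3: the total error of the records.** Define
$$
\mathcal E_b=\sum_{(C,q)\in\mathcal C_b}h^2(\theta|C,\,q).
$$
For distributions $p,q$ that give positive mass to $C$, projection onto a line gives
$$
\begin{aligned}
2h^2(p,q)&\ge\min_{c\in\mathbb R}\sum_{j\in C}\big(\sqrt{p_j}-c\sqrt{q_j}\big)^2\\
&=p(C)\Big(1-\big\langle\sqrt{p|C},\sqrt{q|C}\big\rangle^2\Big)\ \ge\ p(C)\,h^2(p|C,\,q|C).
\end{aligned} \tag{9}
$$

Consider step $t$ of one ranking, and condition on the preceding items. The next item has law $p_t=\theta|S_t$. A level with $a_b\in S_t$ receives a record with probability $p_t(U_b)$, and the contents of that record are already determined. By (9) and $h^2\le1$, the conditional expected contribution of this step to $\sum_b\mathcal E_b$ is at most
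$$
\sum_{b:\,a_b\in S_t}\min\{2h^2(p_t,q_t),\ p_t(U_b)\}. \tag{10}
$$

If the sum is nonempty, let $b_0$ be its first index. Since $\theta(S_t)\ge\omega_{b_0}$, (7) gives
$$
p_t(U_b)\le\tfrac32\,n\,2^{-(b-b_0)} .
$$
Put $g=\lceil\log_2(3n^2)\rceil$. Use the first term of the minimum for $b<b_0+g$ and the second for the other levels. Then (10) is at most $2g\,h^2(p_t,q_t)+1/n$.

The chain rule for KL divergence gives
$$
\mathbb E\sum_t2h^2(p_t,q_t)\le\mathbb E\sum_t\mathrm{KL}(p_t\|q_t)=\mathrm{KL}(P_\theta\|Q)\le\Lambda .
$$
Thus $\mathbb E\sum_b\mathcal E_b\le L(1+g\Lambda)$. By Markov's inequality, with probability at least $3/4$,
$$
\sum_b\mathcal E_b\le4L(1+g\Lambda). \tag{11}
$$
Since $L\ge1000\log(2n)$, the failure probabilities in Steps 1–3 sum to less than $1/2$. From now on, fix rankings for which (7), (8) and (11) hold.

**Step 4: alignment.** Fix $b$. Let $\widehat K$ be the transition matrix in Extract. Let $K$ be the matrix obtained by replacing each record's $q$ with $\theta|C$.

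Resampling from $\theta|C$ inside $C$ preserves $\pi_b$, so $\pi_bK=\pi_b$. By (8), any two states lie together in at least a fraction $\gamma=1/256$ of the records. On those records they have the same transition law. Hence any two rows of $K$ are within total variation $1-\gamma$.

Joint convexity gives $h^2(\widehat\pi_b\widehat K,\widehat\pi_bK)\le\mathcal E_b/|\mathcal C_b|$. Stationarity, the triangle inequality and (1) now yield
$$
h(\widehat\pi_b,\pi_b)\le\sqrt{\mathcal E_b/|\mathcal C_b|}+\sqrt{1-\gamma}\;h(\widehat\pi_b,\pi_b).
$$
Since $1-\sqrt{1-\gamma}\ge\gamma/2$,
$$
|\mathcal C_b|\,h^2(\widehat\pi_b,\pi_b)\le2^{18}\,\mathcal E_b. \tag{12}
$$

**Step 5: the comparison design.** Let $p$ consist of $|\mathcal C_1|$ copies of $\pi_1$, then $|\mathcal C_2|$ copies of $\pi_2$, and so on. By (11) and (12), its total squared Hellinger distance from the returned design is at most $\Delta$. It remains to show $\mathrm{TV}(P_\theta,\Phi_p)\le\delta$.

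Read a fresh infinite i.i.d. sequence from $\theta|[n]$ in consecutive blocks. In block $b$, discard the letters outside $U_b$, and stop when $|\mathcal C_b|$ letters have been kept. The kept letters are independent, with the laws specified by $p$. The first appearances in the whole sequence have law $P_\theta$.

By (7) and (8), an item $j\in U_b\setminus U_{b+1}$ is missing from block $b$ with probability at most
$$
\exp\big(-|\mathcal C_b|/(4z_b)\big)\le e^{-L/256}.
$$
So, except with probability $ne^{-L/256}\le\delta$, every item occurs in the last block that can keep it. In that case every discarded letter has appeared earlier, and all items occur in the kept word. The two orders of first appearance then coincide. ∎

### Proof of Theorem 1

Let $P_{r,m}$ be the law of component $r$ restricted to $[m]$. Call $r$ *heavy* if $(1-\eta)w_r\ge\delta$. Put $\Gamma=1+\log(n!/\delta)$, which bounds the corresponding constant at every stage. Since $N\ge n\ge2$, we have $\Gamma\le3N^2$, and hence
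$$
7k\delta\,\Gamma\le\epsilon\le1. \tag{13}
$$

**The invariant.** We show by induction that, outside a failure event of probability at most $(k+1)\delta$ per stage,
$$
\mathrm{KL}(P_{r,m}\,\|\,\widehat P_m)\le4+\log(1/\delta)\qquad\text{for every heavy }r. \tag{14}
$$
This is trivial for $m=1$. Assume it for $m-1$, and condition on the earlier stages.

Let $\sigma^-$ be $\sigma$ with item $m$ deleted. Then $Q_m(\sigma)=\widehat P_{m-1}(\sigma^-)/m$ and $P_{r,m}(\sigma)\le P_{r,m-1}(\sigma^-)$. Consequently, for heavy $r$,
$$
\mathrm{KL}(P_{r,m}\|Q_m)\le\mathrm{KL}(P_{r,m-1}\|\widehat P_{m-1})+\log m\le\Lambda .
$$

The distribution $Q_m$ has full support and is explicit. A prefix of length $t$ without item $m$ has $(m-t)/m$ times its probability under $\widehat P_{m-1}$. A prefix containing $m$ has $1/m$ times the probability of the prefix with $m$ deleted.

Generate each sample by first drawing its component label. A batch comes entirely from a given heavy component with probability at least $\delta^{2L}$. Given that, Proposition 3 on $m$ items produces a design $(\Delta,\delta)$-close to $P_{r,m}$ with probability at least $1/2$. All $J$ batches fail for this component with probability at most $\exp(-J\delta^{2L}/2)\le\delta$.

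Thus, except with probability $k\delta$, the class $\mathcal H$ contains for every heavy $r$ a member $H_r$ with
$$
\mathrm{TV}(P_{r,m},H_r)\le3\delta .
$$
Except with further probability $\delta$, (4) holds. Apply it with $A=P_{r,m}$, $H=H_r$ and $u=\delta$. By (13),
$$
\mathrm{KL}(P_{r,m}\|\widehat P_m)\le3\delta\Gamma+\log(1/\delta)+3\le4+\log(1/\delta).
$$
This proves (14). The total failure probability is at most $n(k+1)\delta\le\epsilon$.

**Final accuracy.** At stage $n$, choose $H_r\in\mathcal H$ arbitrarily for the components that are not heavy. Their total weight in $P$ is at most $2k\delta$. By convexity, $H=\sum_rw_rH_r$ lies in $\mathcal H$, and $\mathrm{TV}(P,H)\le5k\delta$. Apply (4) with $A=P$ and $u=1-\eta\ge1/2$:
$$
\mathrm{KL}(P\|\widehat P_n)\le5k\delta\Gamma+2\delta+4\eta\le\epsilon+4\eta .
$$

**Complexity.** We have $L,\Lambda=O(\log N)$, so $d=O(\log^3N)$ and $\log J=O(\log^2N)$. Every design has length at most $Ln^2$. Therefore
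$$
D\le(J+1)(1+Ln^3)^d=\exp\big(O(\log^4N)\big).
$$
Each $\widehat P_m$ is stored as its designs and one matrix $W$, so evaluating it does not call earlier stages. By Propositions 1 and 2, the $J$ calls to Extract and the fit together cost $\exp(O(\log^4N))$ samples and operations. The same bound holds for all $n$ stages, and for one prefix probability of the output. ∎

### Proof of Proposition 4

**Part 1: embedding.** Take a product distribution with means $\mu_j$ and a number $B\ge2$. Clip each $\mu_j$ to $\mu_j'\in[1/B,1-1/B]$, and set
$$
\theta_{2j-1}=B^{-2j}\mu_j',\qquad \theta_{2j}=B^{-2j}(1-\mu_j').
$$
Each item is at least $B$ times as heavy as every item of a later pair. As $B\to\infty$, the product formula for $P_\theta(\iota(x))$ converges to $\prod_j\mu_j^{x_j}(1-\mu_j)^{1-x_j}$. Apply this to each component.

**Part 2: statistical queries.** For an $s$-element set $I\subseteq[m]$, let $\chi_I(x)=(-1)^{\sum_{j\in I}x_j}$, and let $D_I$ be uniform on $\{\chi_I=1\}$. Conditioning on the coordinates in $I$ writes $D_I$ as a mixture of $2^{s-1}$ product distributions. Distinct $D_I$ are at total variation $1/2$.

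By part 1, choose a $2^{s-1}$-mixture $P_I$ within total variation $\min(\tau/4,1/20)$ of the image of $D_I$. The $P_I$ are pairwise at distance at least $2/5$. Any output is therefore within $1/6$ of at most one of them.

Answer a query $\phi$ by the uniform mean of $\phi\circ\iota$ whenever that answer is valid. It is valid for $P_I$ if the Fourier coefficient of $\phi\circ\iota$ at $I$ has magnitude at most $\tau/2$. By Parseval's identity, this fails for at most $4/\tau^2$ sets $I$.

Fix the algorithm's random choices, and follow the run in which every answer is the uniform mean. All but $4q/\tau^2$ targets produce this run, and its output succeeds for at most one of them. Averaging over the random choices gives the inequality.

**Part 3: juntas.** Suppose $f$ depends on $s=O(\log m)$ coordinates. For uniform $x$, the law of $(x,f(x))$ is a mixture of $2^s$ product distributions. Run the learner on the rankings $\iota(x,f(x))$.

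The learner's sample bound does not depend on the weights. By part 1, the joint law of these samples is arbitrarily close to that of samples from a $2^s$-mixture. So the learner reaches total variation $\epsilon$ from the encoded law in polynomial time, with arbitrarily small loss in success probability.

Predict the label $c$ that maximizes $\widehat P(\iota(x,c))$. Each misclassified $x$ contributes at least $2^{-m}$ to the $\ell_1$ distance between $\widehat P$ and the encoded law. The prediction error is therefore at most $2\epsilon$. ∎
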